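# Sharp Bounds on the Size of Descent Subspaces in Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel bundle method of Fischer and Helmberg decreases a Lagrangian dual function on coordinate subspaces that grow along with a dependency graph. We study how large such subspaces have to be. Given a family of subspaces and bounds on the interaction of objects and constraints, we determine exactly the worst-case constraint violation at a point that cannot be improved on any of the subspaces. An asynchronous bundle method attains this bound up to any tolerance. For interaction graphs of bounded degree with unit bounds, subspaces of bounded size guarantee arbitrarily small mean violation if and only if the graphs are hyperfinite.

For linear programs over the unit cube with bounded coefficients and boundedly many nonzeros per row, generic costs remove this restriction if each column has at most two nonzeros: subspaces of size $k$ then leave a mean violation of $O(1/k)$. This fails for three nonzeros. For every $\delta>0$ we construct systems of $m$ constraints with at most three nonzeros per row and column such that, for every cost vector, some point with gap and total violation $\Omega(m)$ is optimal on all subspaces of size at most $(1-\delta)m$.

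**Keywords:** bundle methods, Lagrangian relaxation, block coordinate descent, hyperfinite graphs, expander codes

**MSC 2020:** 90C06; 90C25, 65Y05, 05C48

## 1. Introduction

We study problems in which finitely many objects $v\in V$ are tied together by linear constraints $j\in M=\{1,\dots,m\}$. Each object has a nonempty compact ground set $\Omega_v\subset\mathbb R^{n_v}$ and a continuous objective $h_v$, and the task is

$$
(P)\qquad \text{maximize } \sum_{v\in V}h_v(x_v)\quad\text{subject to}\quad Ax=b,\quad x\in\Omega:=\prod_{v\in V}\Omega_v .
$$

Relaxing the constraints leads to the dual problem

$$
(D)\qquad \min_{y\in\mathbb R^M} f(y):=b^Ty+\sum_{v\in V}f_v(y),\qquad f_v(y):=\max_{x_v\in\Omega_v}\big[h_v(x_v)-y^TA_{\bullet,v}x_v\big].
$$

Fischer and Helmberg [11, 12] solve $(D)$ by asynchronous processes. A process selects a set $J\subseteq M$, called a subspace, blocks the objects that interact with $J$, and runs a bundle method on $y_J$. The center moves only if $f$ decreases. Because $f$ is nonsmooth, small subspaces may offer no decrease, so the method builds a dependency graph that forces later subspaces to be larger.

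The convergence proof in [11] needs no bound on this graph beyond its finiteness. Any gain from parallelism, however, requires small subspaces, and the authors expect these in loosely coupled models. This raises the question treated here: *how large do the subspaces have to be for a given precision?*

Call $y$ *$k$-stationary* if $f$ cannot be decreased by changing at most $k$ multipliers. We judge such a point by its gap and by the violation $b-Ax$ of the best convex combination $x$ of Lagrangian maximizers at $y$. The answer has four parts.

(a) **An exact formula.** Fix a family of subspaces and bounds on the amount by which each object can change each constraint. The largest gap within a given distance, the largest violation in each $p$-norm, and the largest unavoidable predicted decrease at a stationary point are the values of explicit convex programs (Theorem 7). If $f$ is bounded below, an asynchronous bundle method that uses only these subspaces attains the violation bound up to any tolerance (Theorem 15).

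(b) **Sparsity is not enough.** For bounded degrees and unit bounds, the worst mean violation tends to zero with growing $k$, uniformly in $m$, exactly for hyperfinite classes of interaction graphs (Corollary 10). On a large $q$-dimensional torus it equals $qk^{-1/q}$ whenever $k$ is a $q$-th power. On expanders it is $\Omega(1-k/m)$.

(c) **Two nonzeros per column.** The expander examples in (b) are highly degenerate. Consider linear programs over the unit cube with bounded coefficients, boundedly many nonzeros per row, and at most two per column. For generic costs the mean violation is $O(1/k)$ and the maximal violation is $O(1/\log k)$, whatever the graph. Both orders are best possible (Theorem 17). Theorem 19 gives an algorithmic version of the first bound for random costs.

(d) **Three nonzeros per column.** For every $\delta>0$ there are 0/1 systems with at most three ones per row and column that have, for *every* cost vector, a $\lfloor(1-\delta)m\rfloor$-stationary point with gap and total violation $\Omega(m)$ (Theorem 22). So subspaces containing nearly all coordinates can be necessary in sparse nondegenerate problems.

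The lower bounds concern methods that move the center in one subspace at a time and only if $f$ decreases. They refer to a worst-case starting point, which in (d) depends on the costs. The algorithmic upper bounds are proved for the method of Section 4. We do not claim that the arc insertion rule of [11] attains them.

We briefly relate these results to earlier work. That coordinate descent may stall on nonsmooth functions goes back to Warga [25]. Separable nonsmooth terms cause no such difficulty [22]. Relaxation methods for linear programs escape along elementary vectors, whose support may be large [23], while $\varepsilon$-relaxation gives up monotonicity [5]. The more recent asynchronous bundle method [10] is a replacement for the classical method on the full space. For dual block coordinate descent, the literature describes the fixed points [26], proves convergence to them [24], and identifies linear programs for which they are optimal [8]. We are not aware of sharp bounds on their error in terms of the blocks.

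Several of our tools are borrowed. Partitions of unity are standard in overlapping domain decomposition, see, *e. g.*, [13]. Separators have been used to analyze discrete local search [7, 18], and hyperfiniteness to obtain approximation schemes [19]. The program in (a) is the uniform metric labeling relaxation of Kleinberg and Tardos [16]. The closest work on the graph side is by Bell and Nagórko [3], who express Property A by a similar linear program, dualize it, and relate it to Cheeger constants of symmetric graphs. Our contribution in (a) and (b) is that such a program gives the exact error of subspace descent. The construction in (d) uses expander codes [21], their $\ell_1$ analysis [4], and the distance amplification of [2].

Section 2 fixes the notation. Section 3 proves the exact formula and evaluates it, and Section 4 presents the algorithm. Generic costs are the subject of Section 5, for which one construction is deferred to Appendix A.

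## 2. General Setting

As in [11], we assume that $A$ has no zero row and put

$$
J_v:=\{j\in M: A_{j,v}\neq0\},\qquad V_J:=\{v\in V:J_v\cap J\neq\emptyset\},\qquad g(x):=b-Ax .
$$

Let $W_v:=\{(h_v(x_v),x_v):x_v\in\Omega_v\}$. An *aggregate* $w=(l,x)$ consists of one point $w_v=(l_v,x_v)\in\operatorname{conv}W_v$ for each $v$. Its linearization errors at $y$ are

$$
\alpha_v(y,w):=f_v(y)-l_v+y^TA_{\bullet,v}x_v\ge0,\qquad \alpha(y,w):=\sum_{v\in V}\alpha_v(y,w).
$$

They are affine in $w$. By the definitions and the subdifferential rule for maxima [14],

$$
f(y)-f(z)\le\alpha(y,w)+g(x)^T(y-z)\quad\text{for all }z,\qquad \partial f(y)=\{g(x):\alpha(y,w)=0\}. \tag{2.1}
$$

For a weight $u>0$, the *predicted decrease* is $\Delta(y,w):=\alpha(y,w)+\frac1u\|g(x)\|_2^2$. From (2.1) we get

$$
\Delta(y,w)\ge f(y)-f(z)-\tfrac u4\|z-y\|_2^2\qquad\text{for all }z. \tag{2.2}
$$

**Definition 1** Let $\mathcal J$ be a family of nonempty subsets that covers $M$. A point $y$ is *$\mathcal J$-stationary* if $f(y+d)\ge f(y)$ whenever $\operatorname{supp}d\subseteq J$ for some $J\in\mathcal J$. For the family $\mathcal J_k$ of all nonempty sets of size at most $k$ we say *$k$-stationary*. For $1\le p\le\infty$ the *violation* at $y$ is

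$$
\operatorname{res}_p(y):=\min\{\|g\|_p:g\in\partial f(y)\}.
$$

The *mean violation* is $\operatorname{res}_1(y)/m$.

A dependency graph gives rise to the family of its closed out-neighborhoods.

**Definition 2** An object $v$ is *private* if $|J_v|=1$. Let $U$ be a finite set and $\ell\in\mathbb R_+^{M\times U}$. A problem has *pattern* $\ell$ if $U\subseteq V$, all objects in $V\setminus U$ are private, and

$$
|A_{j,v}(x_v-x_v')|\le\ell_{jv}\qquad\text{for all }j\in M,\ v\in U,\ x_v,x_v'\in\Omega_v,
$$

with $A_{j,v}=0$ whenever $\ell_{jv}=0$. The *interaction graph* $G$ is the bipartite graph on $M\cup U$ with an edge $jv$ for each $\ell_{jv}>0$.

Bounded slack variables are private objects, so they do not affect the pattern.

**Observation 3** *A point $y$ is $\mathcal J$-stationary if and only if for each $J\in\mathcal J$ there is an aggregate $w^J=(l^J,x^J)$ with $\alpha(y,w^J)=0$ and $g(x^J)_J=0$.*

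*Proof.* The subdifferential of the restriction of $f$ to the coordinates $J$ is the projection of $\partial f(y)$ to $\mathbb R^J$. Now use (2.1). □

## 3. The Precision of a Family of Subspaces

Throughout this section we fix a pattern $\ell$ and a family $\mathcal J$.

### 3.1. Combining Local Aggregates

Each aggregate of Observation 3 is feasible on its own subspace. To obtain a single aggregate, we let each object form its own mixture of them.

**Definition 4** A *weighting* $\phi$ assigns to each $i\in M\cup U$ a probability vector $\phi_i$ on $\mathcal J$, subject to $\phi_j(J)=0$ for $j\in M\setminus J$. Its *loss* at $j\in M$ is

$$
\lambda_j(\phi):=\sum_{v\in U}\ell_{jv}\sum_{J\in\mathcal J}\big(\phi_j(J)-\phi_v(J)\big)_+=\frac12\sum_{v\in U}\ell_{jv}\|\phi_j-\phi_v\|_1 .
$$

For $r\in\mathbb R_+^M$ and $1\le p\le\infty$ put

$$
\kappa(r):=\min_\phi r^T\lambda(\phi),\qquad \kappa_p:=\min_\phi\|\lambda(\phi)\|_p .
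$$

Each $\lambda_j$ is convex and nonnegative. With $p'$ conjugate to $p$, the minimax theorem therefore gives

$$
\kappa_p=\max\{\kappa(r):r\ge0,\ \|r\|_{p'}\le1\}. \tag{3.1}
$$

For the family of a dependency graph, $\kappa_1$ and $\kappa_\infty$ are the values of linear programs of polynomial size, and $\kappa_2^2$ is the value of a convex quadratic program.

**Lemma 5** *Suppose that all objects outside $U$ are private and that the points $x^J\in\operatorname{conv}\Omega$, $J\in\mathcal J$, satisfy*

$$
|A_{j,v}(x_v^J-x_v^{J'})|\le\ell_{jv}\qquad\text{for all }j\in M,\ v\in U,\ J,J'\in\mathcal J .
$$

*Extend a weighting $\phi$ by $\phi_v:=\phi_j$ for $v\notin U$ with $J_v=\{j\}$, and put $\bar x_v:=\sum_J\phi_v(J)x_v^J$. Then*

$$
|g(\bar x)_j|\le\lambda_j(\phi)+\max_{J\ni j}|g(x^J)_j|\qquad\text{for all }j\in M.
$$

*Proof.* We have

$$
g(\bar x)_j-\sum_J\phi_j(J)g(x^J)_j=\sum_{v\in V}\sum_J\big(\phi_j(J)-\phi_v(J)\big)A_{j,v}x_v^J .
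$$

The terms with $v\notin U$ vanish. For $v\in U$ the coefficients $\phi_j(J)-\phi_v(J)$ sum to zero, and the numbers $A_{j,v}x_v^J$ lie in an interval of length $\ell_{jv}$. So the inner sum has absolute value at most $\ell_{jv}\sum_J(\phi_j(J)-\phi_v(J))_+$. Finally, $\phi_j$ is supported on the sets that contain $j$. □

### 3.2. Extremal Problems

This estimate is best possible, because a dual solution of the program for $\kappa(r)$ can be read as an instance of $(P)$.

**Lemma 6** *For each $r\in\mathbb R_+^M$ there is a problem with pattern $\ell$ such that $0$ is $\mathcal J$-stationary, $f(0)-f(-r)=\kappa(r)$, and $\emptyset\ne\operatorname{Argmin}f\subseteq[-r,r]$.*

*Proof.* Write

$$
\ell_{jv}\big(\phi_j(J)-\phi_v(J)\big)_+=\max_{0\le a^J_{jv}\le\ell_{jv}}a^J_{jv}\big(\phi_j(J)-\phi_v(J)\big)
$$

and exchange minimum and maximum. With $a_v^J:=(a^J_{jv})_{j\in M}$ this yields

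$$
\kappa(r)=\max_a\Big[\sum_{j\in M}r_j\min_{J\ni j}\sum_{v\in U}a^J_{jv}-\sum_{v\in U}\max_{J\in\mathcal J}r^Ta_v^J\Big]. \tag{3.2}
$$

Take a maximizer and put $b_j:=\min_{J\ni j}\sum_va^J_{jv}$. By decreasing entries of $a$ we may achieve

$$
\sum_{v\in U}a^J_{jv}=b_j\qquad\text{for all }j\in J\in\mathcal J . \tag{3.3}
$$

This preserves the first sum in (3.2) and does not increase the second, so $a$ is still a maximizer.

For $v\in U$ let $\Omega_v$ consist of the unit vectors of $\mathbb R^{\mathcal J}$, let $h_v=0$, and let $A_{\bullet,v}$ have the columns $a^J_v$. The resulting dual function is

$$
\tilde f(y)=b^Ty+\sum_{v\in U}\max_J(-y^Ta_v^J).
$$

If $\operatorname{supp}d\subseteq J$, then choosing $J$ in each maximum gives $\tilde f(d)\ge0=\tilde f(0)$ by (3.3). By (3.2), $\tilde f(-r)=-\kappa(r)$.

For each $j$ add a private object with ground set $\{-1,0,1\}$, column $Ke_j$, and objective $-Kr_j|x|$. Then $f(y)=\tilde f(y)+K\sum_j(|y_j|-r_j)_+$, and both properties are retained. If $K$ exceeds the $\ell_1$-Lipschitz constant of $\tilde f$, projection onto the box $[-r,r]$ strictly decreases $f$ at every point outside the box. This proves the last claim. □

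**Theorem 7** *Let $r\in\mathbb R^M_+$ and $1\le p\le\infty$. In every problem with pattern $\ell$, each $\mathcal J$-stationary point $y$ satisfies*

(i) $f(y)-f(z)\le\kappa(r)$ *for all* $z\in y+[-r,r]$,

(ii) $\operatorname{res}_p(y)\le\kappa_p$,

(iii) $\min_w\Delta(y,w)\le\kappa_2^2/u$.

*Each of the three bounds is attained at $y=0$ in some problem with pattern $\ell$ whose set of dual optimizers is nonempty and bounded. In (i) it is attained with $z$ optimal.*

*Proof.* Given a weighting $\phi$, combine the aggregates of Observation 3 to $\bar w_v:=\sum_J\phi_v(J)w_v^J$. Then $\alpha(y,\bar w)=0$, and $|g(\bar x)_j|\le\lambda_j(\phi)$ by Lemma 5. Together with (2.1) this proves (i)–(iii).

Lemma 6 gives equality in (i) for $z=-r$. This point is optimal by (i), because the box contains the minimizers. For (ii), apply the lemma to a maximizer $r$ of (3.1). Each $g\in\partial f(0)$ then satisfies

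$$
\|g\|_p\ge g^Tr\ge f(0)-f(-r)=\kappa_p .
$$

For (iii), apply it to $2\kappa_2/u$ times such a maximizer for $p=2$. By (2.2), every aggregate has $\Delta(0,w)\ge2\kappa_2^2/u-\kappa_2^2/u$. □

**Corollary 8** *Let $f_0\in\mathbb R$, and let the termination precision $\varepsilon$ satisfy $\varepsilon(|f_0|+1)<\kappa_2^2/u$. There is a problem with pattern $\ell$, $f(0)=f_0$, and a nonempty bounded set of dual optimizers on which neither algorithm of [11] moves its center or terminates, as long as each selected subspace lies in a member of $\mathcal J$.*

*Proof.* Take the extremal problem for (iii) and add a constant to one objective. Both algorithms start at $0$. They change the center only on a selected subspace and only if $f$ strictly decreases, by their descent test and [11, Lemmas 13 and 39]. They terminate only if $\Delta\le\varepsilon(|f|+1)$ at the center. □

### 3.3. Dependence on the Interaction Graph

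In this subsection $\mathcal J=\mathcal J_k$, and $\ell_{jv}=1$ on all edges of $G$. A *$k$-cut* is a set $F$ of edges of $G$ whose removal leaves at most $k$ constraints in each component.

**Lemma 9** *For each weighting $\phi$ there is a random $k$-cut $F$ with $\mathbb E\deg_F(j)\le2\lambda_j(\phi)$ for all $j\in M$. For each random $k$-cut $F$ there is a weighting $\phi$ with $\lambda_j(\phi)\le\mathbb E\deg_F(j)$ for all $j\in M$.*

*Proof.* For the first claim we use the rounding of [16]. Draw independent uniform pairs $(J,t)\in\mathcal J_k\times[0,1]$, and label each $i\in M\cup U$ with the first $J$ for which $t<\phi_i(J)$. The vertices $j$ and $v$ are labeled in different rounds with probability

$$
\frac{\|\phi_j-\phi_v\|_1}{\sum_J\max\{\phi_j(J),\phi_v(J)\}}\le\|\phi_j-\phi_v\|_1 .
$$

Each constraint belongs to its label, so the edges whose ends have different labels form a $k$-cut.

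For the second claim, label each vertex with the set of constraints in its component of $G-F$, or arbitrarily if this set is empty. Let $\phi_i$ be the distribution of the label of $i$. Then $\frac12\|\phi_j-\phi_v\|_1\le\mathbb P(jv\in F)$ for each edge $jv$. □

In particular, the smallest $k$-cut has between $\kappa_1$ and $2\kappa_1$ edges. So for the worst-case mean violation, access to all subspaces of size $k$ gains at most a factor of two over the best fixed partition of $M$ into sets of size at most $k$.

A class of graphs of bounded degree is *hyperfinite* if for each $\varepsilon>0$ there is a $k$ such that every member falls into components of at most $k$ vertices after deleting at most an $\varepsilon$-fraction of its edges. It is *strongly hyperfinite* if the deleted set can be chosen at random so that it contains each edge with probability at most $\varepsilon$. The second notion is the finite form of Property A, see [9].

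**Corollary 10** *Let $\mathcal G$ be a class of interaction graphs of bounded degree without isolated vertices. As $k\to\infty$,*

(i) $\sup_{G\in\mathcal G}\kappa_1/m\to0$ *if and only if $\mathcal G$ is hyperfinite,*

(ii) $\sup_{G\in\mathcal G}\kappa_\infty\to0$ *if and only if $\mathcal G$ is strongly hyperfinite.*

*Proof.* Let $\nu$ bound the degrees. Then $G$ has between $m$ and $\nu m$ edges, and a component with at most $k$ constraints has at most $(\nu+1)k$ vertices. Both claims now follow from Lemma 9. □

For explicit values, let $U$ be the edge set of a graph $\Gamma$ on $M$, where each edge interacts with its two ends. Given $r>0$, assign to an edge $ij$ the weight $r_{ij}:=\min\{r_i,r_j\}$. Write $\partial S$ for the set of edges leaving $S$ and $r(\cdot)$ for total weight, and put

$$
\iota(r):=\min_{0<|S|\le k}\frac{r(\partial S)}{r(S)} .
$$

**Observation 11** *We have $\kappa(r)\ge\frac12\iota(r)r(M)$. If $\Gamma$ is vertex-transitive, then $\kappa_p=\frac12\iota(\mathbf 1)m^{1/p}$ for all $p$.*

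*Proof.* For the first claim we may assume $\iota:=\iota(r)>0$. Consider the linear program over the unit cube with the following columns: $r_{ij}(e_i/r_i-e_j/r_j)$ with cost $0$ for each edge $ij$, and $\iota e_j$ with cost $-\iota r_j$ for each $j$. Let $b=\frac12A\mathbf 1$. This problem has the given pattern, and up to a constant

$$
f(y)=\frac12\sum_{ij\in U}r_{ij}\Big|\frac{y_i}{r_i}-\frac{y_j}{r_j}\Big|+\frac\iota2\sum_{j\in M}|y_j+r_j| . \tag{3.4}
$$

Let $|\operatorname{supp}d|\le k$ and $S_t:=\{j:|d_j|>tr_j\}$. At $y=d$ the first term is at least

$$
\frac12\int_0^\infty r(\partial S_t)\,dt\ge\frac\iota2\int_0^\infty r(S_t)\,dt=\frac\iota2\|d\|_1 .
$$

The second term decreases by at most this amount, so $0$ is $k$-stationary. Since $f(0)-f(-r)=\frac\iota2r(M)$, the claim follows from Theorem 7.

Now let $\Gamma$ be vertex-transitive, let $S$ attain $\iota(\mathbf 1)$, and let $S'$ be the image of $S$ under a uniformly random automorphism. Let $\phi_j$ be the distribution of $S'$ conditioned on $j\in S'$, and put $\phi_{ij}:=\frac12(\phi_i+\phi_j)$. Then

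$$
\lambda_j(\phi)=\frac{m}{4|S|}\sum_{i:\,ij\in U}\mathbb P(ij\in\partial S').
$$

These numbers are equal by symmetry, and their sum is $m|\partial S|/(2|S|)$. So each is $\frac12\iota(\mathbf 1)$. The matching lower bound follows from the first claim and $\kappa_p\ge m^{1/p-1}\kappa(\mathbf 1)$. □

**Example 12**

(i) *Tori.* Let $\Gamma=\mathbb Z_n^q$ with $n\ge3$, and let $k=R^q<n$. Each axis-parallel line that meets a set $S$ with $|S|\le k$ contains at least two edges of $\partial S$. By the Loomis–Whitney inequality [17] there are at least $q|S|^{1-1/q}$ such lines. A cube attains the resulting bound, so $\kappa_1/m=\kappa_\infty=qk^{-1/q}$.

(ii) *Expanders.* If $|\partial S|\ge\sigma\min\{|S|,m-|S|\}$ for all $S$, then $\iota(\mathbf 1)\ge\sigma(1-k/m)$. Hence $\kappa_1\ge\frac\sigma2(m-k)$. Taking $f_0=m-1$ in Corollary 8 and using $\kappa_2^2\ge\kappa_1^2/m$, we see that the algorithms of [11] can guarantee relative precision $\varepsilon$ only with subspaces of size at least $(1-2\sqrt{u\varepsilon}/\sigma)m$.

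(iii) *Trees.* Let $\Gamma$ be a complete binary tree of depth at least $k$, and let $r_j=2^{-\operatorname{depth}(j)}$. A connected set $S$ with $|S|\le k$ and top vertex $j$ has
$$r(S)\le r_j\sum_{i\ge0}\min\{1,k2^{-i}\}\le r_j(\log_2k+3).$$
Moreover $r(\partial S)\ge r_j$. If $j$ is not the root, this is the weight of the edge above $j$. Otherwise $S$ contains no leaf, and the edges leaving $S$ have total weight $1$. Summing over components gives $\iota(r)\ge1/(\log_2k+3)$, so $\kappa_\infty\ge1/(2\log_2k+6)$.

## 4. An Asynchronous Bundle Method with Prescribed Subspaces

We now show that the bound $\kappa_p$ can be approached with finitely many oracle calls. The method keeps the blocking scheme of [11]. In place of a single global aggregate it stores one aggregate per subspace and combines them at the end.

### 4.1. The Algorithm

Two subspaces $J,J'$ *conflict* if $V_J\cap V_{J'}\ne\emptyset$. For $J\in\mathcal J$ put

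$$
\Delta_J(y,w):=\sum_{v\in V_J}\alpha_v(y,w)+\tfrac1u\|g(x)_J\|_2^2,\qquad \psi_J(y,w):=\Delta_J(y,w)-\tfrac1{2u}\|g(x)_J\|_2^2 .
$$

Both depend on $w$ only through its components in $V_J$.

**Algorithm** *Restricted Parallel Bundle:*

1. **Initialization.** Choose a family $\mathcal J$, parameters $u>0$ and $\rho\in(0,1)$, a tolerance $\theta>0$, and a norm index $p$. Set $\hat y\leftarrow y^0$ and $B\leftarrow\emptyset$, and declare all $J\in\mathcal J$ *open*.

2. As long as some subspace is open, keep at least one process running. Each process performs the following steps, with exclusive access to the global data in (a) and (c).

   (a) **Subspace selection.** Choose an open $J$ with $V_J\cap B=\emptyset$. If there is none, release the data and try again later. Add $V_J$ to $B$ and read the multipliers that interact with $V_J$.

   (b) **Subspace optimization.** Let $w$ consist of the oracle solutions of $V_J$ at $\hat y$, and repeat:

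   - If $\Delta_J(\hat y,w)\le\theta$, go to (c). (StopP)
   - Put $d_J:=-\frac1ug(x)_J$ and $d_{M\setminus J}:=0$, and let $w^+$ consist of the oracle solutions of $V_J$ at $\hat y+d$. If $f(\hat y)-f(\hat y+d)\ge\rho\Delta_J(\hat y,w)$, go to (c). (StopD)
   - Otherwise make a null step: replace $w$ by a minimizer of $\psi_J(\hat y,\cdot)$ on the segment $[w,w^+]$.

   (c) **Update.** After (StopP), store $w^J\leftarrow w$ and declare $J$ *closed*. After (StopD), add $d$ to the global center and open all subspaces that conflict with $J$. In both cases remove $V_J$ from $B$.

3. **Primal recovery.** Call each oracle once at $\hat y$, and use its solution as $w_v^J$ whenever $v\notin V_J$. Return $\hat y$ and an aggregate $\bar w$ that minimizes $\|g(\bar x)\|_p$ subject to $\bar w_v\in\operatorname{conv}\{w_v^J:J\in\mathcal J\}$ for all $v$.

The minimization in step 3 is a global convex problem, but it needs no further oracle calls.

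### 4.2. Convergence Analysis

**Observation 13** *The decrease found in step (b) equals the decrease of $f$ caused by step (c). At all times, each closed subspace $J$ satisfies $\Delta_J(\hat y,w^J)\le\theta$ at the current center.*

*Proof.* For $\operatorname{supp}d\subseteq J$, the values $f(\hat y)-f(\hat y+d)$ and $\Delta_J(\hat y,w)$ depend on $\hat y$ only through the coordinates in $\bigcup_{v\in V_J}J_v$. These change only in a descent step on a conflicting subspace. Such a step is impossible while $V_J$ is blocked for $J$, and it opens $J$ if $J$ is closed. □

The next estimate is the usual one for null steps, see [15].

**Lemma 14** *If $|J|\le k$ and $\|g(x)\|_\infty\le\beta$ on $\Omega$ for some $\beta>0$, then step (b) calls each oracle of $V_J$ at most*

$$
2+\frac{16k\beta^2}{(1-\rho)^2u\theta}
$$

*times.*

*Proof.* Write $\psi:=\psi_J(\hat y,w)$ and $\Lambda:=4k\beta^2/u$. We have $\psi\le\Delta_J\le2\psi$. Initially $\psi\le\Lambda$, and $\psi$ never increases. Since $w^+$ is optimal at $\hat y+d$,

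$$
f(\hat y)-f(\hat y+d)=\sum_{v\in V_J}\alpha_v(\hat y,w^+)+\tfrac1ug(x^+)_J^Tg(x)_J .
$$

So the derivative of $\psi_J$ at $w$ in direction $w^+-w$ is $f(\hat y)-f(\hat y+d)-\Delta_J$. In a null step this is less than $-(1-\rho)\psi$. The second derivative is at most $\Lambda$.

The step length $(1-\rho)\psi/\Lambda\le1$ thus decreases $\psi$ by at least $(1-\rho)^2\psi^2/(2\Lambda)$. Hence each null step increases $1/\psi$ by at least $(1-\rho)^2/(2\Lambda)$. If (StopP) fails after $n$ null steps, then $1/\psi<2/\theta$, and therefore $n<4\Lambda/((1-\rho)^2\theta)$. □

**Theorem 15** *Let the problem have pattern $\ell$, let $f^*:=\inf f>-\infty$, and let each subspace conflict with at most $\chi$ members of $\mathcal J$. For every timing of the processes, the algorithm stops after at most*

$$
|\mathcal J|+(\chi+1)\frac{f(y^0)-f^*}{\rho\theta}
$$

*executions of step (b). Its output satisfies*

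$$
\alpha_v(\hat y,\bar w)\le\theta\quad(v\in V),\qquad \|g(\bar x)\|_p\le\kappa_p+m^{1/p}\sqrt{u\theta}.
$$

*Proof.* By Observation 13 each descent step decreases $f$ by more than $\rho\theta$, and it opens at most $\chi$ subspaces. Every other execution closes a subspace. This gives the count.

At the end all subspaces are closed. So $\alpha_v(\hat y,w^J)\le\theta$ for all $v$ and $J$, and $|g(x^J)_j|\le\sqrt{u\theta}$ for $j\in J$. The first property passes to convex combinations. The combination in Lemma 5 for an optimal weighting is feasible in step 3, which proves the bound on $g(\bar x)$. □

It is not necessary to use all of $\mathcal J_k$. Call two constraints adjacent if they have a common neighbor in $G$, and let $\mathcal C_k$ be the family of connected sets of size at most $k$. The difference $f(y+d)-f(y)$ is additive over the components of $\operatorname{supp}d$. Thus $\mathcal C_k$ and $\mathcal J_k$ have the same stationary points and, by Theorem 7, the same values $\kappa_p$.

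Suppose that the degrees in $G$ and the number of private objects per constraint are bounded, and that $k,\beta,u,\rho,\theta$ are fixed. Then $|\mathcal C_k|=O(m)$, while $\chi$ and $|V_J|$ are bounded. The total number of oracle calls is therefore $O(m+|V|+f(y^0)-f^*)$. The constant may be exponential in $k$.

## 5. Extension to Generic Costs

In the function (3.4) on an expander, more columns are tied at $y=0$ than there are multipliers. One might hope that large subspaces are needed only because of such degeneracy. We examine this for linear programs over the unit cube. From now on $\Omega_v=[0,1]$ and $h_v(x_v)=c_vx_v$, and $A$ has nonzero columns $a_v$ with entries in $[-1,1]$. Then

$$
f(y)=b^Ty+\sum_{v\in V}(c_v-a_v^Ty)_+ .
$$

A column is *tied* at $y$ if $a_v^Ty=c_v$. We call $c$ *generic* if at every $y$ the tied columns are linearly independent. A minimal dependent set of columns can be tied only if $c$ satisfies a nontrivial linear equation. So all $c$ outside a finite union of hyperplanes are generic.

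### 5.1. Two Nonzeros per Column

In this subsection each column has at most two nonzeros and each row at most $\nu\ge2$. We let $U$ be the set of columns with two nonzeros and regard them as edges on $M$. Linearly independent columns form a *pseudoforest*, *i. e.*, no component has more edges than vertices. This is the familiar structure of bases in generalized networks [1].

**Lemma 16** *Let $F$ be a pseudoforest on $M$ with degrees at most $\nu$, and let $k,R\in\mathbb N$.*

(i) *One can delete at most $(\nu+1)m/k$ edges so that all components have at most $k$ vertices.*

(ii) *One can delete a random set of edges, containing each edge with probability at most $2/R$, so that all components have at most $R\nu^R$ vertices.*

*Proof.* (i) Consider a component with $n>k$ vertices. Delete at most one edge to obtain a tree, and root it. Repeatedly take a deepest vertex whose subtree has more than $k$ vertices, and delete all edges at this vertex. Each round splits off more than $k$ vertices in pieces of size at most $k$. In total, at most $1+\nu n/k\le(\nu+1)n/k$ edges are deleted.

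(ii) In each component define depth as the distance from its cycle, or from a root if there is no cycle. Choose a residue modulo $R$ uniformly, and delete the edges between depths $i$ and $i+1$ for all $i$ with this residue. If the cycle has length $n>R$, choose $\lceil n/R\rceil\le2n/R$ of its edges that cut it into paths with at most $R$ vertices, and delete a uniformly random rotation of this set. Each remaining component spans at most $R$ depths and has at most $R$ vertices of least depth. □

**Theorem 17** *Let $A$ have at most two nonzeros per column and at most $\nu$ per row, and let $c$ be generic. Then every $k$-stationary point $y$ satisfies*

$$
\operatorname{res}_1(y)\le\frac{(\nu+1)m}{k},\qquad \operatorname{res}_\infty(y)\le\frac{2\nu}{R}\quad\text{for each }R\in\mathbb N\text{ with }R\nu^R\le k .
$$

*Conversely, for $\nu=4$ and each $k$ there are arbitrarily large systems that have, for an open set of costs, a $k$-stationary point with $\operatorname{res}_1\ge m/(2k)$. The same holds with $\operatorname{res}_\infty\ge1/(2\log_2k+6)$.*

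*Proof.* Take the points $x^J$ of Observation 3. If $v$ is not tied, then $x_v^J$ does not depend on $J$. So Lemma 5 applies with $\ell_{jv}=1$ for tied $v$ and $j\in J_v$, and $\ell_{jv}=0$ otherwise.

Apply Lemma 16 to the pseudoforest of tied edges. Let $\phi_j$ be the distribution of the resulting component of $j$, and for each edge $v$ put $\phi_v:=\phi_j$ for one of its ends $j$. A tied edge then contributes to the loss only at its other end, and by at most its probability of being deleted. The two parts of Lemma 16 give the two bounds.

For the converse use (3.4), in which every $g\in\partial f(0)$ satisfies $g^Tr\ge\frac12\iota(r)r(M)$. For the first bound take a path with $m>k$ and $r=\mathbf 1$, so that $\iota=1/k$. For the second take Example 12 (iii). In both cases $\iota\le1$, and the columns tied at $0$ are the edges of a tree, hence linearly independent. After any sufficiently small change of $c$ there is therefore a point $y$ near $0$ with the same sign vector of $c-A^Ty$. This sign vector determines $\partial f(y)$, and with it both stationarity and the violation. □

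Theorem 17 alone does not exclude that the available descent steps become tiny as $m$ grows. To control this we use the bounded density model of smoothed analysis, as in [6]. The *nullity* of a set of columns is its size minus its rank.

**Lemma 18** *Let the costs be independent with densities at most $\Phi$. Let $\varepsilon\in(0,1]$ and $\eta:=6^{-\nu/\varepsilon}/(2\Phi)$. With probability at least $1-2^{-m}$, the set $T(y):=\{v:|c_v-a_v^Ty|\le\eta\}$ has nullity less than $\varepsilon m$ for all $y$ simultaneously.*

*Proof.* If the conclusion fails, some $T(y)$ contains a set $S$ of nullity exactly $s:=\lceil\varepsilon m\rceil$. Fix such a set $S$, and let the rows of $Q\in\mathbb R^{s\times S}$ be a basis of the kernel of $A_{\bullet,S}$. Choose $s$ columns $I$ of $Q$ with largest absolute determinant, and change the basis so that they form the identity. All $s\times s$ minors of $Q$ then have absolute value at most $1$.

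If $S\subseteq T(y)$ for some $y$, then $Qc_S=Q(c_S-A_{\bullet,S}^Ty)$ lies in the zonotope $Q[-\eta,\eta]^S$. The volume of this zonotope is $(2\eta)^s$ times the sum of the absolute values of the $s\times s$ minors [20], so it is at most $(2\eta)^s2^{|S|}$. Conditioned on $c_{S\setminus I}$, the vector $Qc_S$ is a translate of $c_I$ and has density at most $\Phi^s$. Summing over $S$ and using $|V|\le\nu m$, we bound the probability of failure by

$$
3^{|V|}(2\eta\Phi)^s\le3^{\nu m}6^{-\nu m}\le2^{-m}. \qquad\square
$$

**Theorem 19** *Let the linear program be feasible, with at most two nonzeros per column and at most $\nu$ per row, and let the costs, $\varepsilon$ and $\eta$ be as in Lemma 18. Run the algorithm of Section 4 with $p=1$ and*

$$
\mathcal J=\mathcal C_k,\qquad k=\lceil(\nu+1)/\varepsilon\rceil,\qquad\theta=\min\{\varepsilon^2/u,\ \varepsilon\eta/\nu,\ \varepsilon/\nu\}.
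$$

*With probability at least $1-2^{-m}$, every run from every starting point ends with*

$$
\alpha(\hat y,\bar w)\le\varepsilon m\qquad\text{and}\qquad\|b-A\bar x\|_1\le4\varepsilon m .
$$

*Proof.* By feasibility $f$ is bounded below. Theorem 15 gives termination and $\alpha(\hat y,\bar w)\le\theta\nu m\le\varepsilon m$.

For $v\notin T(\hat y)$ the oracle has a unique solution $\hat x_v\in\{0,1\}$, and $\eta|x_v^J-\hat x_v|\le\alpha_v(\hat y,w^J)\le\theta$ for all $J$. So for $j\in J_v$ we may use $\ell_{jv}=\theta/\eta$ in Lemma 5. For $v\in T(\hat y)$ we use $\ell_{jv}=1$.

In the event of Lemma 18, removing fewer than $\varepsilon m$ columns makes $T(\hat y)$ independent. Apply Lemma 16 (i) to the remaining edges. The resulting components belong to $\mathcal C_k$, and we define the weighting as in the proof of Theorem 17. By Lemma 5 and the choice in step 3,

$$
\|g(\bar x)\|_1\le\varepsilon m+\frac{(\nu+1)m}k+\nu m\frac\theta\eta+m\sqrt{u\theta}\le4\varepsilon m . \qquad\square
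$$

Neither $k$ nor $\theta$ depends on $m$, and feasibility allows $\beta=\nu$. The number of oracle calls is thus $O(m+f(y^0)-f^*)$, also on expanders. Our bound on the constant is exponential in $1/\varepsilon$.

### 5.2. Three Nonzeros per Column

With three nonzeros a tie can express an addition. Linearly independent ties can then form the checks of an error correcting code, and a direction that nearly preserves them must have large support. We start from the following real-valued code, which is constructed in Appendix A.

**Lemma 20** *For each $\delta\in(0,1)$ there is a $K$ such that for all $N\in4\mathbb N$ there are nonnegative integer matrices $C$ and $E$ with $N$ columns and the following properties. Neither has a zero row, and all row and column sums are at most $K$. The matrix $C$ has full row rank and at most $N/2$ rows. The matrix $E$ has $N'\ge N$ rows, and for each set $I$ of at least $\delta N'/2$ of them,*

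$$
\|\xi\|_1\le K\big(\|C\xi\|_1+\|(E\xi)_I\|_1\big)\qquad\text{for all }\xi\in\mathbb R^N. \tag{5.1}
$$

Next we compute $C\xi$ and $E\xi$ by a circuit with one multiplier per wire.

**Lemma 21** *For each $\delta\in(0,1)$ there is a $\gamma_0\in(0,\frac12]$ such that for infinitely many $m$ there are a matrix $H$ with $m$ columns, a set $Z\subseteq M$, and a vector $z\in\mathbb R^M$ with the following properties.*

(i) *The rows of $H$ and the rows $e_i^T$, $i\in Z$, form a nonsingular $m\times m$ matrix with entries in $\{0,1\}$ and at most three ones in each row and column.*

(ii) $Hz=0$, $\|z\|_\infty\le1$, *and* $\|z_Z\|_1\ge\gamma_0m$.

(iii) $\|Hd\|_1\ge4\gamma_0\|d\|_1$ *whenever* $|\operatorname{supp}d|\le(1-\delta)m$.

*Proof.* Take $C$ and $E$ from Lemma 20. The constants $K_1,K_2,K_3$ below depend only on $\delta$.

*Construction.* Start with $N$ input variables. A *gate* introduces a new variable $y_j$ together with a linear form $y_j+y_i$ or $y_j+y_i+y_{i'}$, whose arguments $i\ne i'$ are earlier variables. If the form vanishes, the gate computes a negative or a negated sum. Two gates in a row compute a copy or a sum.

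For each input $i$ build a tree of copies with at most two children per node. Its leaves are new variables, and their number is the sum of column $i$ over $C$ and $E$. For each row of $C$ and $E$, take from each tree as many unused leaves as the corresponding entry prescribes, and add them one at a time to obtain a *result variable*. So far there are at most $K_1N$ variables.

To the result variable of each row of $E$ attach a chain of $L:=\lceil2K_1/\delta\rceil$ negations. Let $M$ be the set of all variables. Since $N'\le KN$, we have $LN'\le m\le K_2N$. The rows of $H$ are the gate forms and, for each row of $C$, the form $y_j$ of its result variable. Each variable is an argument of at most two gates. It therefore occurs in at most three rows of $H$, and an input occurs in at most two.

For $\xi\in\mathbb R^N$ let $X\xi\in\mathbb R^M$ be the extension of the inputs $\xi$ on which all gate forms vanish. The result variables of $X\xi$ have the values $C\xi$ and $E\xi$. The map that sends $d$ to its inputs and its gate forms is unit triangular. Each variable has a bounded number of ancestors and descendants in the circuit, so the inverse matrix has bounded entries and boundedly many nonzeros per row and column. Hence, if $d$ has inputs $\xi$,

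$$
\|X\xi\|_\infty\le K_3\|\xi\|_\infty,\qquad\|X\xi\|_1\le K_3\|\xi\|_1,\qquad\|d-X\xi\|_1\le K_3\|Hd\|_1 . \tag{5.2}
$$

*(i), (ii):* Let $C$ have $n_0\le N/2$ rows, and let $\zeta$ be a vertex of the polytope $\{\xi:C\xi=0,\ \|\xi\|_\infty\le1\}$. There is a set $Z$ of $N-n_0$ inputs with $|\zeta_i|=1$ whose unit vectors complete the rows of $C$ to a basis of $\mathbb R^N$. The matrix in (i) has $(m-N)+n_0+|Z|=m$ rows and the required sparsity. A vector in its kernel has the form $X\xi$ with $C\xi=0$ and $\xi_Z=0$, so it is zero.

The vector $z:=X\zeta/K_3$ satisfies $Hz=0$, $\|z\|_\infty\le1$, and $\|z_Z\|_1\ge m/(2K_2K_3)$.

*(iii):* Let $d$ have inputs $\xi$ and at least $\delta m\ge\delta LN'$ zero entries. At most $K_1N\le\delta LN'/2$ variables lie outside the chains. So at least $\delta N'/2$ chains contain a zero of $d$. Let $I$ be the set of the corresponding rows of $E$. Along the chain of row $i$, the entries of $X\xi$ are $\pm(E\xi)_i$. Comparing $d$ with $X\xi$ at these zeros, and at the result variables of $C$, gives

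$$
\|(E\xi)_I\|_1\le\|d-X\xi\|_1,\qquad\|C\xi\|_1\le\|Hd\|_1+\|d-X\xi\|_1 .
$$

By (5.1) and (5.2), $\|\xi\|_1\le K(1+2K_3)\|Hd\|_1$ and $\|d\|_1\le K_3(\|\xi\|_1+\|Hd\|_1)$. Any sufficiently small $\gamma_0$ now satisfies (ii) and (iii). □

**Theorem 22** *For each $\delta\in(0,1)$ there is a $\gamma>0$ such that for infinitely many $m$ there are a nonsingular $A\in\{0,1\}^{m\times m}$ with at most three ones in each row and column and a vector $b\in A(0,1)^m$ with the following property. For every $c\in\mathbb R^m$ the function $f$ has a unique minimizer $y^*$, and there is a point $\hat y$ with $\|\hat y-y^*\|_\infty\le1$ such that*

(i) $f(\hat y)-f(y^*)\ge\gamma m$ *and* $\operatorname{res}_1(\hat y)\ge\gamma m$,

(ii) $f(\hat y+d)\ge f(\hat y)+\gamma\|d\|_1$ *whenever* $|\operatorname{supp}d|\le(1-\delta)m$.

*Proof.* Let $A^T$ be the matrix of Lemma 21 (i). Put $x_v^*:=\frac12$ for the rows of $H$. For the row $e_i^T$, $i\in Z$, put $x_v^*:=\gamma_0$ if $z_i\ge0$ and $x_v^*:=1-\gamma_0$ otherwise. Let $b:=Ax^*$.

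Given $c$, let $y^*$ solve $A^Ty^*=c$. For all $y$ and $s:=A^T(y-y^*)$,

$$
f(y)-f(y^*)=\sum_{v\in V}\max\{x_v^*s_v,\ (x_v^*-1)s_v\}.
$$

Since $0<x_v^*<1$, the point $y^*$ is the unique minimizer.

Put $\hat y:=y^*+z$ and consider $y=\hat y+d$. Because $Hz=0$, the rows of $H$ contribute $\frac12\|Hd\|_1$ to the sum. The row of $i\in Z$ contributes at least $\gamma_0(|z_i|-|d_i|)$, with equality for $d=0$. Hence

$$
f(\hat y)-f(y^*)=\gamma_0\|z_Z\|_1\ge\gamma_0^2m,\qquad f(\hat y+d)-f(\hat y)\ge\tfrac12\|Hd\|_1-\gamma_0\|d\|_1 .
$$

With $\gamma:=\gamma_0^2$, Lemma 21 (iii) gives (ii). Finally, each $g\in\partial f(\hat y)$ satisfies $\|g\|_1\ge g^Tz\ge f(\hat y)-f(y^*)$, which completes (i). □

**Remark 23** These programs are primal and dual nondegenerate, and every cost vector is generic. They have a single feasible point, so a change of costs only translates $f$, up to a constant. The obstruction itself does not depend on this. Adding to $f$ any convex function with $\ell_1$-Lipschitz constant at most $\gamma/2$ preserves the inequalities (i) and (ii) with $\gamma/2$ in place of $\gamma$. This covers small changes of $b$ and the addition of arbitrary, sufficiently weakly coupled objects. By (ii), the point $\hat y$ is the unique minimizer on each of the subspaces, so rules for choosing among block minimizers, such as that of [26], do not help.

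For $c=-A^Tz$ we have $\hat y=0$. With $t:=\min\{1,2\gamma/u\}$, convexity and (2.2) at the point $-tz$ give $\Delta(0,w)\ge t\gamma m/2$ for every aggregate $w$. The algorithms of [11] cannot reduce the predicted decrease below this value before they select a subspace with more than $(1-\delta)m$ constraints.

## A. Construction of the Code

*Proof of Lemma 20.* Put $\mu:=2^{-15}$.

*The matrix $C$.* This part follows [4, 21]. Let each of $N$ left vertices choose 16 neighbors among $N/4$ right vertices, independently and uniformly. If a set of $s$ left vertices has fewer than $12s$ neighbors, then at least $4s$ of its $16s$ choices repeat an earlier one. The probability that this happens for some set of size $s\le\mu N$ is at most

$$
\sum_{1\le s\le\mu N}\Big(\frac{\mathrm eN}s\Big)^s2^{16s}\Big(\frac{64s}N\Big)^{4s}\le\sum_{s\ge1}\Big(\frac{\mathrm e}{32}\Big)^s<1 .
$$

Fix a multigraph for which it does not happen. Delete isolated right vertices, and split each right vertex of degree $n$ into $\lceil n/64\rceil$ vertices of degree between 1 and 64. No neighborhood shrinks, and at most $N/4+16N/64=N/2$ right vertices result. Let $C_0$ be the matrix of edge multiplicities, with one row per right vertex.

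Let $\xi$ have at most $\mu N$ nonzeros. Scan the edges at its support in order of decreasing $|\xi_i|$, and give each edge at $i$ the weight $|\xi_i|$. Among the edges of the first $s$ vertices, at most $4s$ end in a right vertex that was met before. By partial summation these repeated edges have total weight at most $4\|\xi\|_1$. In each row of $C_0\xi$, the absolute value is at least the weight of the first edge minus the weights of the repeated ones. Therefore

$$
\|C_0\xi\|_1\ge(16-2\cdot4)\|\xi\|_1=8\|\xi\|_1 .
$$

Put $C:=2C_0+[\,\mathrm{Id}\ \ 0\,]$. Its leading square submatrix has odd determinant, so $C$ has full row rank. Its row sums are at most 129 and its column sums at most 33. Moreover $\|C\xi\|_1\ge15\|\xi\|_1$ if $\xi$ has at most $\mu N$ nonzeros. For arbitrary $\xi$ and $|S|\le\mu N$, this gives $15\|\xi_S\|_1\le\|C\xi\|_1+33\|\xi_{S^c}\|_1$, and thus

$$
\|\xi\|_1\le\|C\xi\|_1+4\|\xi_{S^c}\|_1 . \tag{A.1}
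$$

*The matrix $E$.* This part adapts [2]. Put $t:=\lceil8/(\mu\delta)\rceil$. There are permutations $\pi_1,\dots,\pi_t$ of $\{1,\dots,N\}$ such that, for every set $Q$ with $|Q|\ge\delta N/4$, the union $\bigcup_s\pi_s(Q)$ misses at most $\mu N$ indices. Indeed, for independent uniform permutations, a fixed $Q$, and a fixed set of more than $\mu N$ indices, the union avoids this set with probability at most $(1-\mu)^{t|Q|}\le\mathrm e^{-2N}$. There are at most $4^N$ such pairs of sets.

Put $T:=\lceil4t/\delta\rceil$ and $N':=NT$, and define

$$
(E\xi)_{(a,i)}:=\sum_{s=1}^ti^{s-1}\xi_{\pi_s(a)},\qquad 1\le a\le N,\quad 1\le i\le T .
$$

The row and column sums of $E$ are bounded in terms of $\delta$. Let $|I|\ge\delta NT/2$, and let $Q$ be the set of those $a$ for which $I$ contains at least $t$ pairs $(a,i)$. From $|I|\le|Q|T+Nt$ we get $|Q|\ge\delta N/4$.

Any $t$ rows of the Vandermonde matrix $(i^{s-1})_{i\le T,\,s\le t}$ are linearly independent. So there is a $K_0$, depending only on $\delta$, with

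$$
\sum_{s=1}^t|\xi_{\pi_s(a)}|\le K_0\sum_{i:\,(a,i)\in I}|(E\xi)_{(a,i)}|\qquad\text{for all }a\in Q .
$$

Let $S$ be the complement of $\bigcup_s\pi_s(Q)$. Then $|S|\le\mu N$, and summing over $a\in Q$ yields $\|\xi_{S^c}\|_1\le K_0\|(E\xi)_I\|_1$. Together with (A.1) this proves (5.1). □
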